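# The Optimal Local Rate of Sequential Convex Programming for Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Summary.** Tran Dinh and Diehl showed that sequential convex programming (SCP) converges locally linearly if its subproblem is strongly regular with constant $\gamma$, the Hessian of the Lagrangian has norm at most $\kappa$, and $\gamma\kappa\le\theta<1$. We determine the best local R-linear rate that can be guaranteed under these assumptions, over all dimensions, by methods that access the convex constraint set only through convex subproblems. It equals $1-\sqrt{1-\theta}$ per subproblem. An extrapolated SCP method that uses $\theta$ and second derivatives attains it. No method does better, even if it is randomized, chooses arbitrary convex objectives and constraints, or couples several copies of the set in one subproblem, each copy being counted once. For every smaller rate, the counterexamples have a fixed finite dimension.

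## 1 Introduction and Problem Statement

We study local methods for the problem

$$\begin{cases}\min\limits_x\ c^Tx\\ \text{s.t. }\ g(x)=0,\ x\in\Omega,\end{cases}\tag{P}$$

with $g:\mathbf R^n\to\mathbf R^m$ of class $C^2$ and $\Omega$ closed and convex. SCP linearizes $g$ and passes $\Omega$ unchanged to a convex solver.

Tran Dinh and Diehl [12] proved local linear convergence of SCP without any smoothness of $\Omega$. Their contraction factor can be taken arbitrarily close to $\gamma\kappa$, where $\gamma$ is the strong regularity constant of the subproblem and $\kappa$ bounds the Hessian of the Lagrangian. Newton's method is faster, but its subproblems are in general nonconvex. We ask how much speed must be lost if the subproblems are to remain convex.

Earlier answers concern particular schemes. Diehl, Jarre and Vogelbusch [2] gave a conic example on which an SQP-type method with bounded positive semidefinite Hessian approximations cannot converge superlinearly. This leaves open what memory, unbounded matrices, other convex models or lifted formulations can achieve. Under smoothness and strict complementarity, the exact rate of plain SCP is known [9], and Frey *et al.* [4] study its Anderson acceleration. Fu and Chen [5] obtain superlinear convergence for semidefinite constraints by using their explicit structure.

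In convex optimization, the rate $1-\sqrt{\mu/L}$ of the triple momentum method [14] is optimal for deterministic gradient methods when the dimension exceeds twice the number of steps, by a result of Drori and Taylor [3]. Lower bounds are also known for proximal steps [8, 15] and for linear minimization over strongly convex sets [6]. These bounds prescribe the form of the query, and their dimension grows with the number of steps. They therefore do not limit the asymptotic rate of general convex subproblem methods on a given problem.

**1.1. Contribution.** For $0<\theta<1$ put

$$\rho(\theta):=1-\sqrt{1-\theta}.$$

We prove that $\rho(\theta)$ is the optimal local rate on the problems of [12] with $\gamma\kappa\le\theta$, among all methods that learn about $\Omega$ only from convex subproblems (Corollary 1).

Theorem 1 gives a method with this rate. Its extrapolation adapts the triple momentum method [14] to the nonlinear constraint, in a form resembling Güler's proximal method [7]; see [13] for a composite convex version.

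The main result is the lower bound, Theorem 2. It covers arbitrary convex subproblems, coupled copies of $\Omega$ and randomization. It holds from arbitrarily good starting points, in a dimension independent of the number of steps. The quadratic part of the hard instance is modelled on [3], and hidden random directions are a standard device [10, 15]. The new step is a comparison of two instances that controls the solution of a subproblem without any knowledge of its form.

**1.2. Problem Statement.** Let $\nabla g(x)\in\mathbf R^{n\times m}$ be the transposed Jacobian and $N_\Omega$ the normal cone. A KKT point of (P) is a pair $z=(x,\lambda)$ with

$$0\in c+\nabla g(x)\lambda+N_\Omega(x),\qquad g(x)=0.$$

The Hessian of the Lagrangian is $E(z):=\sum_i\lambda_i\nabla^2g_i(x)$. We write $[E]_+$ for the matrix obtained by setting the negative eigenvalues of $E$ to zero. Vector norms are Euclidean.

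A *convex subproblem with $q\ge1$ copies of $\Omega$* is a problem

$$\begin{cases}\min\limits_X\ h(X)\\ \text{s.t. }\ X=(x_1,\dots,x_q,v)\in D\cap(\Omega^q\times B).\end{cases}\tag{1}$$

Here $D$ is a nonempty closed convex set and $h:D\to\mathbf R$ is convex and lower semicontinuous. The nonempty compact convex set $B$ holds auxiliary variables, if there are any. The *cost* of (1) is $q$.

The solver returns the minimizer of least norm. If (1) is infeasible, it returns the point of least norm among the points of $\Omega^q\times B$ nearest to $D$. For compact $\Omega$ this answer always exists.

The solver also discloses the *germ* of $\Omega$ at each returned point $x_i$. Two sets have the same germ at a point if they agree in some neighborhood of it. This is the maximal local information in the sense of [1]. It determines the normal cones, and hence all Lagrange multipliers.

**1.3. Sequential Convex Programming Framework.** A *sequential convex method* knows $c$, $g$, $\theta$ and a starting point. It chooses each subproblem (1) as an arbitrary function of the previous answers and a random seed. We denote by $x_{[N]}$ its estimate of the solution after a total cost of at most $N$. Returned points and estimates are assumed to be measurable in the seed and the instance.

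This class contains SCP and its variants with positive semidefinite Hessian approximations, trust regions, convex penalties or Anderson acceleration. It also contains the following *accelerated SCP algorithm*, where $\rho=\rho(\theta)$.

1. Choose $(x^0,\lambda^0)$. Set $y^0:=x^0$ and $k:=0$.
2. With $H_k:=[E(y^k,\lambda^k)]_+$, compute a KKT point $z^{k+1}=(x^{k+1},\lambda^{k+1})$ of
$$\begin{cases}\min\limits_x\ c^Tx+\frac12(x-y^k)^TH_k(x-y^k)\\ \text{s.t. }\ g(y^k)+\nabla g(y^k)^T(x-y^k)=0,\quad x\in\Omega.\end{cases}\tag{2}$$
3. Set
$$y^{k+1}:=x^{k+1}+\rho\,(x^{k+1}-y^k)+\frac{\rho^2}{2-\rho}\,(x^{k+1}-x^k),\tag{3}$$
replace $k$ by $k+1$ and return to Step 2.

The lower bound uses a single property of the solver. We say that the segment from $X$ to $\tilde X$ *starts in* a set if all its points sufficiently near $X$ belong to that set.

**Lemma 1.** *Let $X$ and $\tilde X$ be the answers to (1) for two compact convex sets $\Omega$ and $\tilde\Omega$, with the same $h,D,B$. Suppose that the segment from $X$ to $\tilde X$ starts in $\Omega^q\times B$, and that the reverse segment starts in $\tilde\Omega^q\times B$. Then $X=\tilde X$.*

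*Proof.* A convex function on a segment with local minima at both ends is constant. This applies to $\operatorname{dist}(\cdot,D)$. If that constant is zero, the segment lies in $D$ and the same argument applies to $h$. In either case the points near each end tie with that end before norms are compared. Hence $\|\cdot\|^2$ is constant on the segment, which forces $X=\tilde X$. □

## 2 Local convergence of the accelerated SCP method

We use the assumptions of [12].

**(A1)** The pair $z^*=(x^*,\lambda^*)$ is a KKT point of (P). We put $A:=\nabla g(x^*)$.

**(A2)** There are neighborhoods $U$ of $0$ and $Z$ of $z^*$ such that, for every $\delta=(\delta_c,\delta_g)\in U$, the system
$$\delta_c\in c+A\lambda+N_\Omega(x),\qquad \delta_g=A^T(x-x^*)\tag{4}$$
has exactly one solution $z(\delta)=(x(\delta),\lambda(\delta))$ in $Z$. The map $z(\cdot)$ is Lipschitz with constant $\gamma>0$.

**(A3)** We have $\|E(z^*)\|\le\kappa$ and $\gamma\kappa\le\theta<1$.

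Let $\mathcal P_\theta$ be the class of all such problems with their points $z^*$, in all dimensions. A method *has local rate $\alpha$ on $\mathcal P_\theta$* if each member has a neighborhood of $z^*$ such that, from every start in it with $x^0\in\Omega$,

$$\limsup_{N\to\infty}\|x_{[N]}-x^*\|^{1/N}\le\alpha\quad\text{almost surely.}$$

*Remark 1.* Assumption (A2) is Robinson's strong regularity. We use the following part of [11, Theorem 2.1]. Let $\Phi(\pi,z)$ and its derivative in $z$ be continuous, and let $0\in\Phi(\pi^*,z)+N_{\Omega\times\mathbf R^m}(z)$ be strongly regular at $z^*$. Then for $\pi$ near $\pi^*$ the inclusion has exactly one solution in a fixed neighborhood of $z^*$. Its distance from $z^*$ is $O(\|\Phi(\pi,z^*)-\Phi(\pi^*,z^*)\|)$.

In this section we translate the variables so that $x^*=0$. We put $H:=[E(z^*)]_+$ and $M:=H-E(z^*)$, so that $0\preceq M\preceq\kappa I$.

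**Lemma 2.** *Suppose that (A1) and (A2) hold.*

*(i) For small $d_1,d_2$, the points $x_i:=x(d_i,0)$ satisfy*
$$c^T(x_2-x_1)\ge d_1^T(x_2-x_1)+\frac1{2\gamma}\|x_2-x_1\|^2.\tag{5}$$

*(ii) For small $e=(e_c,e_g)$, the system*
$$e_c\in c+Hx+A\lambda+N_\Omega(x),\qquad e_g=A^Tx\tag{6}$$
*has exactly one solution $z_H(e)=(x_H(e),\lambda_H(e))$ near $z^*$, and $z_H$ is Lipschitz.*

*Proof.* (i) The point $x(d,0)$ maximizes $(d-c)^Tx$ over $\{x\in\Omega:A^Tx=0\}$. It is thus a subgradient of the convex value function $\psi(d)$. By (A2), $\psi$ has a $\gamma$-Lipschitz gradient near $0$. For $d:=d_1+(x_2-x_1)/\gamma$ we obtain

$$(d-c)^Tx_2\le\psi(d)\le(d-c)^Tx_1+\frac\gamma2\|d-d_1\|^2,$$

which is (5).

(ii) For small $e$, the solutions of (6) near $z^*$ are the points $z(e_c-H^{1/2}v,e_g)$, where $v$ is a small zero of

$$\Psi_e(v):=v-H^{1/2}x(e_c-H^{1/2}v,\,e_g).$$

Since $N_\Omega$ is monotone, so is $x(\cdot,e_g)$. Hence $\Psi_e$ is strongly monotone with modulus $1$ on a small fixed ball about $0$. Moreover, $\Psi_0(0)=0$ and $\Psi_e(v)$ is Lipschitz in $(e,v)$.

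For small $e$ we therefore have $v^T\Psi_e(v)>0$ on the boundary of the ball, and Brouwer's theorem gives a zero. Strong monotonicity makes this zero unique and Lipschitz in $e$. □

**Lemma 3.** *Suppose that (A1) and (A2) hold, and let $\varepsilon>0$. If $(y^k,\lambda^k)$ is sufficiently close to $z^*$, then (2) has a unique solution and a unique multiplier, and*
$$\|z^{k+1}-z_H(My^k,0)\|\le\varepsilon\|y^k\|.\tag{7}$$

*Proof.* The KKT system of (2) depends continuously on the parameter $(y^k,\lambda^k)$. At the parameter $z^*$ it is (6) with $e=0$. Lemma 2(ii) and Remark 1 give a locally unique KKT point with $z^{k+1}-z^*=O(\|y^k\|)$. The KKT set of a convex program, when nonempty, is the product of its convex sets of solutions and multipliers. Uniqueness is therefore global.

Comparing the two systems gives $z^{k+1}=z_H(e)$, where, as $(y^k,\lambda^k)\to z^*$,

$$\begin{aligned}e_c&=Hx^{k+1}-H_k(x^{k+1}-y^k)-(\nabla g(y^k)-A)\lambda^{k+1}=My^k+o(\|y^k\|),\\ e_g&=A^Tx^{k+1}-g(y^k)-\nabla g(y^k)^T(x^{k+1}-y^k)=O(\|y^k\|^2).\end{aligned}$$

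The Lipschitz continuity of $z_H$ yields (7). □

**Theorem 1.** *[Accelerated Local Convergence] Suppose that (A1)–(A3) hold. If $z^0$ is sufficiently close to $z^*$, then the accelerated SCP algorithm is well-defined and*
$$\limsup_{k\to\infty}\|z^k-z^*\|^{1/k}\le1-\sqrt{1-\theta}.$$

*Proof.* Put $Q:=M/\theta$, so that $0\preceq Q\preceq I/\gamma$. We write $\langle a,b\rangle_Q:=a^TQb$ and denote the associated seminorm by $\|\cdot\|_Q$. Define

$$\phi(x):=c^Tx+\tfrac12x^T(H-Q)x,\qquad \hat x^{k+1}:=x_H(My^k,0).$$

Assume for now that the iterates lie in a small neighborhood where (7) holds.

We have $\hat x^{k+1}=x(My^k-H\hat x^{k+1},0)$. Inequality (5) with $d_1=0$ gives $\phi(\hat x^{k+1})\ge0$. With $x_1=\hat x^{k+1}$, and since $I/\gamma+H-Q\succeq0$, it gives

$$\phi(x')\ge\phi(\hat x^{k+1})+\langle\theta y^k-\hat x^{k+1},\,x'-\hat x^{k+1}\rangle_Q\tag{8}$$

for $x'=0$ and, if $k\ge1$, for $x'=\hat x^k$. Adding these two inequalities with weights $1-\rho^2$ and $\rho^2$, we find

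$$\phi(\hat x^{k+1})\le\rho^2\phi(\hat x^k)+\langle\theta y^k-\hat x^{k+1},\,\hat x^{k+1}-\rho^2\hat x^k\rangle_Q.\tag{9}$$

For $k\ge1$ set

$$v^k:=\tfrac12(\theta y^k-\rho^2\hat x^k),\qquad \bar v^k:=\hat x^{k+1}-\rho^2\hat x^k-v^k,\qquad W_k:=\big(\rho^2\phi(\hat x^k)+\|v^k\|_Q^2\big)^{1/2}.$$

The two vectors in the product in (9) are $v^k-\bar v^k$ and $v^k+\bar v^k$. Thus

$$\phi(\hat x^{k+1})+\|\bar v^k\|_Q^2\le W_k^2.\tag{10}$$

By (7), the update (3) holds with $\hat x$ in place of $x$, up to an additive error $e^k$ with $\|e^k\|\le3\varepsilon(\|y^k\|+\|y^{k-1}\|)$. Multiplying it by $\theta=\rho(2-\rho)$ gives

$$\theta y^{k+1}=(2\rho+\rho^2)\hat x^{k+1}-\rho^3\hat x^k-\rho\theta y^k+\theta e^k,$$

that is, $v^{k+1}=\rho\bar v^k+\frac\theta2e^k$.

With a constant $C$ independent of $\varepsilon$, we now have

$$\begin{aligned}W_{k+1}&\le\rho W_k+C\|e^k\|,\\ \|\hat x^{k+1}\|_Q&\le\rho^2\|\hat x^k\|_Q+2W_k,\\ \|\hat x^{k+1}\|&\le C(W_k+\|\hat x^k\|_Q),\\ \|y^{k+1}\|&\le\rho\|y^k\|+C(W_k+\|\hat x^k\|_Q+\|\hat x^k\|)+\|e^k\|.\end{aligned}$$

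The first two lines follow from (10). The third uses $\|\hat x^{k+1}\|=O(\|My^k\|)=O(\|y^k\|_Q)$ and $\theta y^k=2v^k+\rho^2\hat x^k$. The fourth follows from (3) and the third.

Hence $\Xi_k:=(W_k,\|\hat x^k\|_Q,\|\hat x^k\|,\|y^k\|,\|y^{k-1}\|)^T$ satisfies $\Xi_{k+1}\le T_\varepsilon\Xi_k$ componentwise. As $\varepsilon\to0$, the nonnegative matrix $T_\varepsilon$ tends to a lower triangular matrix with diagonal $(\rho,\rho^2,0,\rho,0)$.

Fix $\alpha\in(\rho,1)$ and choose $\varepsilon$ so that $T_\varepsilon$ has spectral radius below $\alpha$. By (8) with $x'=0$, we have $\phi(\hat x^1)=O(\|x^0\|^2)$, so $\Xi_1=O(\|x^0\|)$. As long as the preceding iterates stay in the neighborhood, it follows from this and (7) that

$$\|y^k\|+\|z^k-z^*\|\le C'\alpha^k\|x^0\|,\qquad k\ge1.$$

For $z^0$ close to $z^*$, induction shows that the iterates do stay there and converge. The recursion then holds from some index on with any $\varepsilon>0$, which proves the stated rate. □

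*Remark 2.* The proof uses only $E(z^*)\succeq-\kappa I$ in place of $\|E(z^*)\|\le\kappa$. Positive curvature of any size is allowed.

## 3 A lower bound for sequential convex methods

Fix $\theta\in(0,1)$ and $0<\alpha<\rho(\theta)$. We build a problem whose solution lies behind an infinite sequence of gates of geometrically decreasing size. We then show that almost every gate costs the method one copy of $\Omega$.

**3.1. The hard problems.** Choose $\kappa\in(0,\theta)$ and $r$ such that

$$\alpha<r<1-s,\qquad\text{where } s:=\sqrt{1-\kappa}.$$

Put

$$\Delta:=1-s-r,\quad \tau:=s+\frac\Delta2,\quad C_0:=\frac1{1-r},\quad b:=s(1-s)(1-r),\quad \beta:=\frac{b+s^2/2}{1-r^2}.$$

The remaining parameters are chosen in this order: a small $\eta>0$, a large $R\ge C_0+1$, an integer $K\ge1$ with $Rr^K\le\eta/2$, and a large integer $d$. All conditions on $\eta$, and all constants in terms $O(\eta)$, depend only on $r$ and $s$.

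Split $\mathbf R^{Kd}$ into orthogonal subspaces $V_0,\dots,V_{K-1}$ of dimension $d$, and let $V_j:=V_{j\bmod K}$. For a sequence $u=(u_j)_{j\ge0}$ of unit vectors $u_j\in V_j$, define

$$p_j:=\sum_{i<j}r^iu_i,\qquad w^*:=\lim_{j\to\infty}p_j,\qquad \zeta_j(w):=\frac{w-p_j}{r^j},\qquad \xi_j(w):=u_j^T\zeta_j(w).$$

We have

$$r^i\|\zeta_i\|\le r^j(\|\zeta_j\|+C_0)\qquad\text{for } i\ge j.\tag{11}$$

Let $F:=\sup_{j\ge0}F_j$ with $F_j:=G_j+S_j+P_j$, where

$$G_j:=r^{2j}\Big(\beta+\frac{s^2}2\|\zeta_j\|^2-s\xi_j\Big),\qquad S_j:=\eta r^{2j}\|\zeta_j\|^{3/2},\qquad P_j:=\sum_{i=j+1}^{j+K}r^{2i}(-\xi_i-\eta)_+.$$

The term $S_j$ will hide the later functions $F_l$ at distant points. The term $P_j$ will hide them where later coordinates are negative.

Each $F_j$ is $s^2$-strongly convex. On bounded sets the $F_j$ are bounded uniformly in $j$ and $u$, and they converge to $\frac{s^2}2\|w-w^*\|^2$. Thus $F$ is finite, $s^2$-strongly convex, and Lipschitz on bounded sets uniformly in $u$.

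We say that $w$ *passes gate $j$* if $\xi_j(w)>\tau$ and $\|\zeta_j(w)\|<R$. The *level* $\ell(w)$ is the first gate that $w$ does not pass, or $\infty$ if there is none.

**Lemma 4.** *For small $\eta$ and large $R$, the following hold for every $u$.*

*(i) $F(w^*)=0$, and $F(w)\ge\frac{s^2}2\|w-w^*\|^2$ for all $w$.*

*(ii) If $\ell(w)=j<\infty$, then $\|w-w^*\|\ge r^{j+1}$.*

*(iii) If $\ell(w)=j<\infty$, then $F=\max_{i\le j}F_i$ in a neighborhood of $w$.*

*Proof.* From $r\zeta_{i+1}=\zeta_i-u_i$ and the choice of $\beta$, telescoping gives, for $l>j$,

$$G_j-G_l=r^{2j}s(1-s)(1-r-\xi_j)+\sum_{j<i<l}r^{2i}(b+s^2\xi_i)+sr^{2l}\xi_l.\tag{12}$$

(i) Any $K$ consecutive vectors $u_i$ are orthonormal. At $w^*$ we therefore have $\|\zeta_j\|\le C_0$ and $|\xi_j-1|\le C_0\eta$ for all $j$. In particular $P_j(w^*)=0$. By (12),

$$(G_j-G_{j+1})(w^*)=r^{2j}\big(-sr\Delta+O(\eta)\big).$$

Since $G_l(w^*)\to0$, summation gives

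$$F_j(w^*)=r^{2j}\Big(-\frac{sr\Delta}{1-r^2}+O(\eta)\Big)<0.$$

Both claims now follow from $F_j\to\frac{s^2}2\|\cdot-w^*\|^2$.

(ii) Take $C_0\eta\le\Delta/2$. If $\xi_j(w)\le\tau=1-r-\Delta/2$, then $\xi_j(w^*)-\xi_j(w)\ge r$. If $\|\zeta_j(w)\|\ge R$, then $\|\zeta_j(w)-\zeta_j(w^*)\|\ge1$. In both cases $\|w-w^*\|\ge r^{j+1}$.

(iii) Let $l>j$. By (12),

$$G_j-G_l-P_l\ge r^{2j}s(1-s)(1-r-\xi_j)-\sum_{i>j}r^{2i}(-\xi_i)_+.$$

We split the sum at $i=j+K$ and apply (11) and $r^K\le\eta$ to the tail. This gives

$$\sum_{i>j}r^{2i}(-\xi_i)_+\le P_j+\eta r^{2j}C_0(1+\|\zeta_j\|+C_0).$$

By (11) we also have $S_l\le\eta r^{2j}\sqrt r\,(\|\zeta_j\|+C_0)^{3/2}$. Hence, at every point,

$$r^{-2j}(F_j-F_l)\ge s(1-s)(1-r-\xi_j)+\eta\chi(\|\zeta_j\|),\tag{13}$$

where $\chi(a):=a^{3/2}-\sqrt r\,(a+C_0)^{3/2}-C_0(1+a+C_0)$.

The function $\chi$ depends only on $r$, is bounded below on $[0,\infty)$, and satisfies $\chi(a)/a\to\infty$. If $\xi_j\le\tau$, the right side of (13) is at least $s(1-s)\Delta/2+\eta\inf\chi$, which is positive for small $\eta$. Since $\xi_j\le\|\zeta_j\|$, we can then choose $R$ so that it is also positive whenever $\|\zeta_j\|\ge R$.

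The right side of (13) is thus positive at $w$. It is continuous and independent of $l$, which proves (iii). □

The function $f:=F+\frac\kappa2\|\cdot\|^2$ is $1$-strongly convex. For a large scaling constant $L$, consider the following problem in $x=(w,t,\sigma)\in\mathbf R^{Kd+2}$:

$$\begin{cases}\min\ L(t+\sigma)\\ \text{s.t. }\ L\sigma+\frac\kappa2\|w\|^2=0,\\ \phantom{\text{s.t. }}\ x\in\Omega_u:=\{x: f(w)\le Lt,\ \|w\|\le R,\ |t|\le1,\ |\sigma|\le1\}.\end{cases}\tag{14}$$

Only the compact convex set $\Omega_u$ depends on $u$. The level of $x$ means the level of its component $w$.

**Lemma 5.** *For large $L$, independent of $u$, problem (14) belongs to $\mathcal P_\theta$, with*
$$x^*=(w^*,t^*,-t^*),\qquad t^*=\frac{\kappa\|w^*\|^2}{2L},\qquad \lambda^*=-1.$$
*The point $x^*$ is its unique global minimizer.*

*Proof.* At feasible points the objective is at least $F(w)$, so the last claim follows from Lemma 4(i). Since $\kappa w^*\in\partial f(w^*)$, the pair $z^*$ is a KKT point. Clearly $\|E(z^*)\|=\kappa$.

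Let $Z$ be the open set on which the three bounds in (14) are inactive. Let $\|\delta\|<1/2$ and write $\delta_c=(\delta_w,\delta_t,\delta_\sigma)$. In $Z$, the normals to $\Omega_u$ are the vectors $\nu(a,-L,0)$ with $a\in\partial f(w)$, $\nu\ge0$ and $\nu(f(w)-Lt)=0$. Thus (4) is equivalent there to

$$\nu=1-\frac{\delta_t}L,\qquad \lambda=-1+\frac{\delta_\sigma}L,\qquad w=(\partial f)^{-1}\Big(\frac{\delta_w-\kappa\lambda w^*}{\nu}\Big),$$

$$t=\frac{f(w)}L,\qquad \sigma=-t^*+\frac{\delta_g-\kappa(w^*)^T(w-w^*)}L.$$

The map $(\partial f)^{-1}$ is single-valued and $1$-Lipschitz, and $f$ is Lipschitz on $\|w\|\le R$ uniformly in $u$. For large $L$ these formulas therefore define a point of $Z$, with Lipschitz constant $\gamma=1+O(1/L)$ in $\delta$. Since $\kappa<\theta$, we obtain $\gamma\kappa\le\theta$. □

Choose $C_1>0$ with $F(p_i)\le C_1r^i$ for all $i$ and $u$. As starting points we use

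$$x_{(i)}:=\Big(p_i,\ \frac{\kappa\|p_i\|^2+2C_1r^i}{2L},\ -\frac{\kappa\|p_i\|^2}{2L}\Big),\qquad i\ge0.$$

For large $L$ they are feasible. The point $x_{(i)}$ depends only on $u_0,\dots,u_{i-1}$, and

$$0<\|x_{(i)}-x^*\|\le C_2r^i\tag{15}$$

with $C_2$ independent of $i$ and $u$.

**3.2. Comparison of two problems.** Fix $j$, and let $\tilde u$ differ from $u$ only in its $j$th term. A tilde marks the objects built from $\tilde u$. The map $\zeta_j$ and all gates before $j$ are common to both problems. A level below $j$ therefore has the same meaning in both.

We call a point *blind to $u_j$* if its level is below $j-K$ or $|\xi_j(w)|<\eta$. Blindness to $\tilde u_j$ is defined in the same way with $\tilde\xi_j$.

**Lemma 6.** *Let $\eta$ be small and $|u_j^T\tilde u_j|<\eta$. Pose the same subproblem (1) for $\Omega_u$ and for $\Omega_{\tilde u}$. Suppose that every point returned for $\Omega_u$ has $\ell\ne j$ and is blind to $\tilde u_j$. Suppose also that every point returned for $\Omega_{\tilde u}$ has $\tilde\ell\ne j$ and is blind to $u_j$. Then the two answers coincide, including the germs, and all returned points have level below $j$.*

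*Proof.* We have $\xi_i=\tilde\xi_i$ unless $i\in\{j,j+K,j+2K,\dots\}$. For $i>j$ we have $r^i|\xi_i-\tilde\xi_i|\le2r^j$. Hence

$$\sum_{i>j}r^{2i}|\xi_i-\tilde\xi_i|\le C_0\eta r^{2j}.\tag{16}$$

For $i<j$, the functions $F_i$ and $\tilde F_i$ differ only in the term of $P_i$ with index $j$. This term is absent if $i<j-K$.

Let $x=(w,t,\sigma)$ and $\tilde x=(\tilde w,\tilde t,\tilde\sigma)$ be the two points returned for the same copy. We claim that

$$F_i(\tilde w)\le\tilde F(\tilde w)\qquad\text{for all } i<j.\tag{17}$$

If $|\xi_j(\tilde w)|<\eta$, the term with index $j$ vanishes in $F_i(\tilde w)$, so $F_i(\tilde w)\le\tilde F_i(\tilde w)$. Otherwise $\tilde w$ has level below $j-K$, and Lemma 4(iii) gives $F(\tilde w)=\tilde F(\tilde w)$. This proves (17).

We next show that the segment from $x$ to $\tilde x$ starts in $\Omega_u$. The bounds in (14) hold on the whole segment, so only the constraint $f(w)\le Lt$ matters.

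*Case 1: $w$ has level below $j$.* By Lemma 4(iii), near $x$ this constraint is equivalent to the convex constraints $F_i(w)+\frac\kappa2\|w\|^2\le Lt$ for $i<j$. By (17), both ends of the segment satisfy them.

*Case 2: $\tilde w$ has level below $j$.* Lemma 4(iii) and (17) give $F(\tilde w)\le\tilde F(\tilde w)$. Thus $\tilde x\in\Omega_u$, and the whole segment lies in $\Omega_u$.

*Case 3: $\ell(w)>j$ and $\tilde\ell(\tilde w)>j$.* Now

$$a:=\xi_j(w)>\tau,\qquad \tilde a:=\tilde\xi_j(\tilde w)>\tau,\qquad |\tilde\xi_j(w)|<\eta,\qquad |\xi_j(\tilde w)|<\eta.$$

By (16),

$$r^{-2j}(F_j-\tilde F_j)(\tilde w)\le s(\tilde a+\eta)+C_0\eta.$$

For $l>j$, write $p_l=p_j+r^j(u_j+e)$ and $\tilde p_l=p_j+r^j(\tilde u_j+e)$. The component of $e$ in $V_j$ has norm at most $C_0\eta/2$. With $a':=\tilde a+(1+C_0)\eta$, it follows that

$$r^{-2j}\big(\|\tilde w-p_l\|^2-\|\tilde w-\tilde p_l\|^2\big)=2(\tilde u_j-u_j)^T(\zeta_j(\tilde w)-e)\le2a'.$$

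The quadratic terms therefore contribute at most $s^2a'\le sa'$ to $r^{-2j}(F_l-\tilde F_l)(\tilde w)$. By subadditivity of the power $3/4$, the terms $S_l$ and $\tilde S_l$ contribute at most $\eta(2a')^{3/4}\le\eta(1+2a')$. The remaining terms contribute at most $C_0\eta$, by (16). Together with (17) and $\tilde a>s$, these estimates give

$$f(\tilde w)-\tilde f(\tilde w)\le\big(s+O(\eta)\big)\,\tilde a\,r^{2j}.\tag{18}$$

On the other hand, $(u_j-\tilde u_j)^T(w-\tilde w)\ge r^j(a+\tilde a-2\eta)$ and $\|u_j-\tilde u_j\|^2\le2+2\eta$. Thus

$$\frac{\|w-\tilde w\|^2}{2r^{2j}}\ge\frac{(a+\tilde a-2\eta)^2}{4(1+\eta)}\ge\frac{(a-\eta)(\tilde a-\eta)}{1+\eta}\ge\big(\tau-O(\eta)\big)\,\tilde a.\tag{19}$$

Since $\tau>s$, for small $\eta$ the inequalities (18) and (19) imply

$$f(\tilde w)-\tfrac12\|w-\tilde w\|^2<\tilde f(\tilde w)\le L\tilde t.$$

For small $\vartheta>0$, strong convexity now yields

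$$f\big((1-\vartheta)w+\vartheta\tilde w\big)\le(1-\vartheta)f(w)+\vartheta\Big(f(\tilde w)-\frac{1-\vartheta}2\|w-\tilde w\|^2\Big)\le L\big((1-\vartheta)t+\vartheta\tilde t\big).$$

This settles Case 3.

The argument applies to every copy, and it is symmetric in $u$ and $\tilde u$. By Lemma 1, the returned points coincide. None of them has level above $j$, since $\xi_j>\tau>\eta$ would contradict its blindness to $u_j$.

It remains to compare the germs. At a returned point of level below $j-K$, Lemma 4(iii) gives $F=\tilde F$ nearby. At any other returned point, both $|\xi_j|<\eta$ and $|\tilde\xi_j|<\eta$ hold nearby. There $F_i=\tilde F_i$ for all $i<j$, and Lemma 4(iii) again gives $F=\tilde F$ nearby. □

**3.3. The optimal rate.** From now on the $u_j$ are independent, and each is uniformly distributed on the unit sphere of $V_j$.

**Theorem 2.** *[Lower Bound] Let $\theta,\varepsilon\in(0,1)$ and $0<\alpha<1-\sqrt{1-\theta}$. The parameters of (14), including its dimension, and a constant $C_3>0$ can be chosen depending only on $\theta,\alpha,\varepsilon$ so that the following holds. Every realization belongs to $\mathcal P_\theta$. For every sequential convex method and all integers $i,N\ge0$, the method started at $(x_{(i)},\lambda^*)$ satisfies*

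$$\mathbb P\Big(\|x_{[N]}-x^*\|\ge C_3\,\alpha^N\|x_{(i)}-x^*\|\Big)\ge1-\varepsilon.\tag{20}$$

*Proof.* Membership in $\mathcal P_\theta$ is Lemma 5. It suffices to prove (20) for each fixed seed.

We stop the method when it produces $x_{[N]}$, and add one subproblem that projects $x_{[N]}$ onto $\Omega_u$. The projection does not increase the distance to $x^*$. The resulting run returns at most $N+1$ points.

Choose $\omega\in(0,1)$ with $r^{1+2\omega}\ge\alpha$, and put $\Lambda:=\lceil(2K+1)/\omega\rceil$. For $j\ge i$, we say that the run *skips* $j$ if

- (a) no returned point has level $j$,
- (b) some returned point has level above $j$, and
- (c) at most $\Lambda$ returned points have level in $[j-K,j+K]$.

Let $\pi_j$ be the probability of this event.

*Step 1: skipping is unlikely.* Obtain $\tilde u$ from $u$ by resampling its $j$th term independently. Given all other terms, the two runs are independent and identically distributed. By Jensen's inequality, both skip $j$ with probability at least $\pi_j^2$.

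Suppose that both runs skip $j$, that $|u_j^T\tilde u_j|<\eta$, and that all points of each run are blind to the $j$th vector of the other. The runs have the same start because $j\ge i$. By induction with Lemma 6, they pose the same subproblems, receive the same answers, and return only points of level below $j$. This contradicts (b). By symmetry,

$$\pi_j^2\le\mathbb P\big(|u_j^T\tilde u_j|\ge\eta\big)+2\,\mathbb P(\mathcal B),\tag{21}$$

where $\mathcal B$ is the event that the run for $u$ skips $j$ and returns a point that is not blind to $\tilde u_j$.

Condition on a sequence $u$ whose run skips $j$. For each fixed vector $v$, Chebyshev's inequality gives

$$\mathbb P\big(|\tilde u_j^Tv|\ge\eta/2\big)\le\frac{4\|v\|^2}{d\eta^2}.$$

The returned points fall into three groups.

- Points of level below $j-K$ are blind by definition.
- At most $\Lambda$ points have level in $[j-K,j+K]$. Each satisfies $\|\zeta_j\|\le R':=(R+C_0)r^{-K-1}$. This follows from (11), using gate $j-K-1$ if $j>K$, and the bound $\|w\|\le R$ otherwise.
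- Points of level above $j+K$ pass gate $j+K$, so $\|\zeta_j(w)-\zeta_j(p_{j+K})\|<Rr^K\le\eta/2$. All of them are blind as soon as $|\tilde u_j^T\zeta_j(p_{j+K})|<\eta/2$. Here $\|\zeta_j(p_{j+K})\|\le C_0\le R'$.

Only $\Lambda+1$ vectors need to be tested, however large $N$ is. From (21) we get

$$\pi_j\le\bar\pi:=\Big(\frac{1+8(\Lambda+1)R'^2}{d\eta^2}\Big)^{1/2}.$$

We fix $d$ so large that $3\bar\pi/\omega\le\varepsilon$.

*Step 2: fast progress requires many skips.* Let $J:=\lceil(1+2\omega)(N+1)\rceil$, and suppose that some returned point has level at least $i+J$. Consider the $J$ indices $j=i,\dots,i+J-1$. Condition (b) holds for all of them. Condition (a) fails for at most $N+1$ of them. Each point is counted in (c) for at most $2K+1$ indices, so (c) fails for at most $\omega(N+1)$ of them.

Hence at least $J-(1+\omega)(N+1)\ge\omega J/3$ of these indices are skipped. The expected number of skipped indices is at most $\bar\pi J$. By Markov's inequality, this situation has probability at most $3\bar\pi/\omega\le\varepsilon$.

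Outside this event, all returned points have level below $i+J$. Lemma 4(ii), applied to the projection of $x_{[N]}$, gives

$$\|x_{[N]}-x^*\|\ge r^{i+J}\ge r^{i+1}\alpha^{N+1}.$$

By (15), this proves (20) with $C_3:=r\alpha/C_2$. □

**Corollary 1.** *For every $\theta\in(0,1)$, the least local rate of a sequential convex method on $\mathcal P_\theta$ is $1-\sqrt{1-\theta}$. In particular, no such method converges locally R-superlinearly in the cost $N$ on all of $\mathcal P_\theta$, however small $\theta$ is.*

*Proof.* Theorem 1 shows that this rate is attained. Suppose that some method has local rate $\alpha'<\rho(\theta)$. Apply Theorem 2 with $\alpha\in(\alpha',\rho(\theta))$ and $\varepsilon=1/2$.

Let $\mathcal E_i$ be the event that the run from $(x_{(i)},\lambda^*)$ satisfies $\limsup_N\|x_{[N]}-x^*\|^{1/N}\ge\alpha$. By Fatou's lemma, the event in (20) occurs for infinitely many $N$ with probability at least $1/2$. Hence $\mathbb P(\mathcal E_i)\ge1/2$ for all $i$.

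For each fixed $u$, however, $x_{(i)}\to x^*$. The conditional probability of $\mathcal E_i$ given $u$ is therefore zero for large $i$. Dominated convergence gives $\mathbb P(\mathcal E_i)\to0$, a contradiction. □

*Remark 3.* i) Full-step SCP is not optimal. If $F$ in (14) is replaced by $\frac{s^2}2\|w\|^2$, its iteration is $w^{k+1}=\kappa w^k$, so its local rate on $\mathcal P_\theta$ is no better than $\theta$. For $\theta=0.99$, the rates $\theta$ and $\rho(\theta)$ correspond to about 229 and 22 subproblems per decimal digit.

ii) For prescribed $i$ and $N$, the bound (20) also holds for sets representable by second order cone constraints, in the same dimension. Replace $F$ by

$$\max\Big\{F_0,\dots,F_{i+J},\ \frac{s^2}2\|\cdot-w^*\|^2\Big\}.$$

Lemma 5 is unchanged. The new set contains $\Omega_u$ and has the same germ at every point of level below $i+J$. By Lemma 1, the two runs coincide outside the exceptional event of Step 2.

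iii) Lemma 1 also holds for variational inequalities over $\Omega^q\times B$ with a continuous strictly monotone operator $T$. Its hypotheses give $(T(X)-T(\tilde X))^T(X-\tilde X)\le0$, and so $X=\tilde X$. Theorem 2 therefore remains true if such subproblems are allowed as well.

iv) Corollary 1 is a statement over all dimensions, and the dimension used in Theorem 2 grows as $\alpha$ approaches $\rho(\theta)$. We do not determine the optimal rate for a prescribed $n$. Faster convergence is also not excluded under additional smoothness of $\Omega$, or for methods that use an explicit description of $\Omega$, as in [5].
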